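\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{An extragradient algorithm for equilibrium problems\\ on Hadamard manifolds with an unknown metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that equilibrium problems on compact convex subsets of Hadamard manifolds can be solved without knowing the Riemannian metric. Our algorithm works with the bifunction, the feasible set and the Euclidean norm of the coordinates in which the problem is written. For monotone Lipschitz-type bifunctions, it reaches gap $\varepsilon$ after $O(1/\varepsilon)$ calls of the bifunction. This order is optimal even when the metric is known and Euclidean. The bound is polynomial in $1/\varepsilon$ for pseudomonotone bifunctions, and the convergence is $R$-linear for strongly pseudomonotone ones. No bound depends on the dimension. The unknown metric enters only through one number, which measures how much its geodesics bend.
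\end{abstract}

\section{Introduction}

Let $C$ be a convex subset of a Hadamard manifold $\M$ with distance $d$, and let $f:C\times C\to\R$ vanish on the diagonal. The equilibrium problem of Fan \cite{Fan} and Blum and Oettli \cite{BO}, brought to this setting by Colao et al.\ \cite{Col}, asks for $p\in C$ such that
\begin{equation}\label{EP}
f(p,y)\ge 0,\quad\forall y\in C.\tag{EP}
\end{equation}
A main reason for studying it on manifolds is that a problem which is not convex in its given coordinates may become convex for a suitable metric, see \cite{CN}.

In 2020, Fan, Tan and Li \cite{FTL} extended a method of Hieu, Quy and Vy \cite{HQV} to Hadamard manifolds. Their iteration is
\begin{equation}\label{FTL}
\left\{\begin{array}{l}
y_n=\arg\min_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},\\[2pt]
x_{n+1}=\arg\min_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\},
\end{array}\right.
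\end{equation}
with nonincreasing adaptive stepsizes $\lambda_n$. They obtained convergence for pseudomonotone Lipschitz-type bifunctions and an $R$-linear rate in the strongly pseudomonotone case. Later work introduced Busemann and Bregman regularizations \cite{SGR,SR}, quantitative results in Hadamard spaces \cite{DP}, and sublinear rates for Riemannian variational inequalities \cite{Hu}. To run any of these methods, one must first find the metric and then compute with it.

On the other hand, when $C$ is compact, only one hypothesis on $f$ in \cite{FTL} depends on the metric, namely the convexity of the \emph{sections} $f(x,\cdot)$. This raises a basic question. Does an algorithm need to know the metric, or is it enough that the metric exists?

For minimization, existence is enough. Fatkhullin, He and Hu \cite{FHH} proved global rates for Euclidean gradient methods when the objective is convex in unknown coordinates. Their analysis follows the decrease of the objective, and problem \eqref{EP} has no objective. For certain zero-sum games with hidden strictly convex-concave structure, the gradient descent-ascent flow converges \cite{VFP}. The algorithms for more general hidden monotone problems in \cite{Sak,DO} evaluate the hidden change of variables or its Jacobian. Ignoring the geometry is unsafe: online gradient descent can have linear regret on hidden convex losses \cite{Bar}, and \eqref{FTL} with the Euclidean distance can fail on a strongly monotone problem (Example \ref{ex}).

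The aim of this paper is to show that existence is also enough for \eqref{EP}. We regard $C$ as a compact subset of $\R^N$ of Euclidean diameter at most $D$, and measure accuracy by the gap
\[
G(x)=\max_{y\in C}\,(-f(x,y)),
\]
which is nonnegative and vanishes exactly at the solutions. A \emph{call} of $f$ gives access to one section $f(x,\cdot)$, so \eqref{FTL} makes two calls per iteration. Let $L$ be the Lipschitz-type constant and $b$ the bending number of the unknown metric (Definition \ref{bend}). We prove the following bounds, none of which involves $N$.
\begin{itemize}
\item If $f$ is pseudomonotone, the number of calls needed for $G\le\varepsilon$ is polynomial in $1/\varepsilon$, of a degree depending only on $b$ (Theorem \ref{thm:pm}).
\item If $f$ is monotone, then $O(LD^2/\varepsilon+\log(2+G(x_0)/\varepsilon))$ calls suffice, up to a factor depending only on $b$ (Theorem \ref{thm:mon}). Thus the optimal Euclidean order is attained without the metric. This is our main result.
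\item If $f$ is strongly pseudomonotone with modulus $\rho$, then after a finite initial stage the error bound is halved every $O(1+L/\rho)$ calls, whatever the metric (Theorem \ref{thm:lin}).
\end{itemize}
The metric need not be flat or a product, and the sections need not be smooth or strongly convex.

The method rests on the fact that small Euclidean balls are convex for the unknown metric. An approximate solution on such a ball either is one on all of $C$, or its section shows that a smaller ball contains no solution. There may be exponentially many disjoint balls, so the difficulty lies in choosing the next one. We choose it as the end of a chain of short projections, which is updated like the digits of a counter.

Several ingredients have precedents. Projecting a fixed point onto shrinking sets is due to Haugazeau \cite{Hau}, and level sets of cutting models are used in \cite{LNN}. Ball subproblems appear in \cite{Car}. Hierarchies of lazily restarted learners were used for swap regret in \cite{Dag,PR}. Our local solver adapts dual extrapolation \cite{Nes} and recursive regularization \cite{AZ,CL}. To our knowledge, the reduction from $C$ to small balls (Theorem \ref{thm:chain}) and the resulting bounds are new.

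The paper proceeds as follows. Section 2 compares the unknown geometry with the Euclidean one. Section 3 presents the algorithm and treats pseudomonotone bifunctions. Section 4 establishes the optimal rate and the $R$-linear rate. Section 5 solves the subproblems by Euclidean gradient steps and gives an example. Section 6 lists the remaining questions.

\section{Preliminaries}

Throughout, $\M$ is a Hadamard manifold which is smoothly embedded in $\R^N$, for instance as an open subset. Its Riemannian metric need not be induced by the Euclidean norm $\|\cdot\|$. We write $\sigma_{x,y}:[0,1]\to\M$ for the geodesic from $x$ to $y$. A set is \emph{convex} if it contains the geodesics between its points, and a function is \emph{convex} if it is convex along these geodesics. The terms $\operatorname{dist}$ and \emph{nearest point} always refer to the Euclidean norm. The set $C\subset\M$ is nonempty, compact and convex, and $D>0$ bounds its Euclidean diameter. The symbol $O(\cdot)$ hides only absolute constants.

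\begin{definition}\label{bend}
A number $b\ge0$ is a \emph{bending number} if, for all $x,y\in C$ and $t\in[0,1]$,
\begin{equation}\label{B}
\|\sigma_{x,y}(t)-(1-t)x-ty\|\le\frac bD\,t(1-t)\|x-y\|^2.
\end{equation}
\end{definition}

\begin{remark}
A bending number always exists. The left side of \eqref{B} is at most $\frac12t(1-t)\max\|\sigma_{x,y}''\|$. By the geodesic equation, $\sigma''$ is a quadratic expression in $\sigma'$ with smooth coefficients. Moreover, $d$ and the Euclidean distance are equivalent on the compact set $C$.

For an explicit value, let $\M$ be open in $\R^N$. Suppose that on the Euclidean convex hull of $C$ the Riemannian norm is within a factor $K$ of $\|\cdot\|$ and the Christoffel form satisfies $\|\Gamma(v,v)\|\le M\|v\|^2$. Then $\|\sigma_{x,y}'\|\le K^2\|x-y\|$, so one can take $b=K^4MD/2$.
\end{remark}

We fix a bending number $b$ and put
\begin{equation}\label{par}
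r=\frac{D}{10(1+b)},\qquad\delta=\frac r4,\qquad\tau=\frac1{40(1+b)^2},\qquad B(z)=\{v\in C:\|v-z\|\le r\}.
\end{equation}

\begin{lemma}\label{geo}
Let $x,y\in C$, $t\in[0,1]$ and $c\in\R^N$.
\begin{itemize}
\item[(i)] $\|\sigma_{x,y}(t)-x\|\le t\delta/\tau$. If $\|x-y\|\le2r$, then also $\|\sigma_{x,y}(t)-x\|\le\frac65t\|x-y\|$.
\item[(ii)] If $x$ and $y$ are within $2r$ of $c$, then
\[
\|\sigma_{x,y}(t)-c\|^2\le(1-t)\|x-c\|^2+t\|y-c\|^2-\tfrac12t(1-t)\|x-y\|^2.
\]
In particular, $B(z)$ is convex for each $z\in C$.
\item[(iii)] Let $S\subset C$ be convex, and let $\psi=\varphi+a\|\cdot-c\|^2$, where $\varphi$ is convex on $S$ and $a\ge0$. If $x$ minimizes $\psi$ on $S$, $y\in S$, and both points are within $2r$ of $c$, then
\[
\psi(y)\ge\psi(x)+\tfrac a2\|x-y\|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{B}, $\|\sigma_{x,y}(t)-x\|\le t(1+b\|x-y\|/D)\|x-y\|$. Since $(1+b)D=\delta/\tau$ and $2rb/D\le1/5$, this gives (i).

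For (ii), write $\sigma_{x,y}(t)=w+e$ with $w=(1-t)x+ty$. Then
\[
\|w-c\|^2=(1-t)\|x-c\|^2+t\|y-c\|^2-t(1-t)\|x-y\|^2.
\]
Moreover, $\|w-c\|\le2r$ and $\|e\|\le4r^2b/D\le2r/5$. Hence
\[
2\|w-c\|\|e\|+\|e\|^2\le\tfrac{22}5r\|e\|\le\tfrac{11}{25}t(1-t)\|x-y\|^2,
\]
and (ii) follows. For (iii), apply (ii) and the convexity of $\varphi$ to the inequality $\psi(x)\le\psi(\sigma_{x,y}(t))$, divide by $t$, and let $t\to0$.
\end{proof}

\begin{definition}
The bifunction $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is \emph{strongly pseudomonotone} with modulus $\rho>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\rho\|x-y\|^2$.
\end{definition}

We need Fan's inequality on Hadamard manifolds (see \cite{Col}), and recall a short proof.

\begin{lemma}\label{exist}
Let $S\subset\M$ be nonempty, compact and convex. Let $F:S\times S\to\R$ vanish on the diagonal, be upper semicontinuous in the first variable, and be convex and lower semicontinuous in the second. Then some $p\in S$ satisfies $F(p,y)\ge0$ for all $y\in S$.
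\end{lemma}

\begin{proof}
Otherwise, finitely many open sets $\{x:F(x,v_i)<0\}$ cover $S$. Let $(\beta_i)$ be a subordinate partition of unity, and let $T(x)\in S$ be the barycenter of the points $v_i$ with weights $\beta_i(x)$. Barycenters depend continuously on the weights and satisfy Jensen's inequality for lower semicontinuous convex functions \cite{Stu}. Since $S$ is a retract of a closed geodesic ball, $T$ has a fixed point $x$. Then $0=F(x,T(x))\le\sum_i\beta_i(x)F(x,v_i)<0$, a contradiction.
\end{proof}

\section{The metric-free extragradient algorithm for the equilibrium problem}

From now on, the bifunction satisfies the following hypotheses.
\begin{itemize}
\item[(C1)] $f$ is pseudomonotone and vanishes on the diagonal.
\item[(C2)] There is $L>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-L(\|x-y\|^2+\|y-z\|^2)$ on $C$.
\item[(C3)] Every section $f(x,\cdot)$ is convex and lower semicontinuous.
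\item[(C4)] Every function $f(\cdot,y)$ is upper semicontinuous.
\end{itemize}
These are the hypotheses of \cite{FTL}, because $d$ and the Euclidean distance are equivalent on $C$. By Lemma \ref{exist} and (C1), problem \eqref{EP} has a solution $p$, and
\begin{equation}\label{minty}
f(y,p)\le0,\quad\forall y\in C.
\end{equation}
For $z\in C$ and $y\in B(z)$, define the \emph{local gap} $G_z(y)=\max_{v\in B(z)}(-f(y,v))$.

The method has two parts. Algorithm \ref{outer} chooses the balls, and Algorithm \ref{inner} makes the local gap small on a given ball.

\begin{algorithm}[ht]
\caption{(A chain of projections)}\label{outer}
\textbf{Initialization:} Take $x_0\in C$ and $\varepsilon>0$, and put $\theta=\tau\varepsilon/3$. For all $j\ge0$, put
\[
\theta_j=(1-\tau)^{-j}\theta,\qquad K_j=C,\qquad z_j=x_0.
\]
\textbf{Iterative Steps:} Repeat the following pass.
\begin{enumerate}
\item Find $y\in B(z_0)$ with $G_{z_0}(y)\le\theta$.
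\item Replace every $K_j$ by $\{v\in K_j:f(y,v)\le\theta_j\}$. Let $J$ be the least index with $x_0\in K_J$.
\item For $j=J-1,\dots,0$, in this order, compute $\tilde u_j\in C$ within $\delta/10$ of the point of $K_j$ nearest to $z_{j+1}$. Redefine $z_j=\tilde u_j$ if $\|\tilde u_j-z_j\|>\delta$, or if $z_{j+1}$ has been redefined in this pass.
\end{enumerate}
\textbf{Stopping Criterion:} If no $z_j$ was redefined in the pass, return $y$.
\end{algorithm}

The sets $K_j$ are compact and convex, contain $p$, and increase with $j$. They are all described by one list of sections. The index $J$ never decreases, so $z_j=x_0$ for $j\ge J$ and only finitely many points are stored.

The first lemma shows that a point with a small local gap and a large gap cuts off a whole ball.

\begin{lemma}\label{cut}
If $z,v\in C$, $y\in B(z)$ and $\|v-z\|\le2\delta$, then $\tau G(y)\le f(y,v)+2G_z(y)$.
\end{lemma}

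\begin{proof}
Let $w$ minimize $f(y,\cdot)$ on $C$, and put $u=\sigma_{y,w}(\tau)$. Convexity gives $f(y,u)\le-\tau G(y)$, and Lemma \ref{geo}(i) gives $\|u-z\|\le5r/4$. By Lemma \ref{geo}(ii), the geodesic midpoint $q$ of $u$ and $v$ satisfies $\|q-z\|^2\le\frac12(\frac{25}{16}+\frac14)r^2\le r^2$. Therefore
\[
-G_z(y)\le f(y,q)\le\tfrac12f(y,v)-\tfrac12\tau G(y).\qedhere
\]
\end{proof}

The next theorem is the key step. Its proof does not use (C2).

\begin{theorem}\label{thm:chain}
Let $\Delta=\max_{y\in C}f(y,x_0)$, which is finite by (C4). Algorithm \ref{outer} returns a point $y$ with $G(y)\le\varepsilon$ after at most
\begin{equation}\label{passes}
14\,\max\Big\{1,\frac{3\Delta}{\tau\varepsilon}\Big\}^{3/\tau}
\end{equation}
passes.
\end{theorem}

\begin{proof}
\emph{Step 1: all projections are short.} Let $v\in K_{j+1}$. By \eqref{minty} and convexity, every stored section satisfies
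\[
f(y,\sigma_{v,p}(\tau))\le(1-\tau)\theta_{j+1}=\theta_j.
\]
Thus $\sigma_{v,p}(\tau)\in K_j$, and Lemma \ref{geo}(i) yields
\begin{equation}\label{haus}
\operatorname{dist}(v,K_j)\le\delta,\quad\forall v\in K_{j+1}.
\end{equation}
We claim that, once level $j$ has been processed in a pass,
\begin{equation}\label{inv}
\operatorname{dist}(z_{j+1},K_j)\le2.1\,\delta\quad\text{and}\quad\operatorname{dist}(z_j,K_j)\le1.1\,\delta.
\end{equation}
The second inequality holds because $\|z_j-\tilde u_j\|\le\delta$, whether or not $z_j$ was redefined. The first follows from \eqref{haus} and the second inequality at level $j+1$. For $j=J-1$ we use $z_J=x_0\in K_J$ instead. Since $2.1\,\delta<r$, Lemma \ref{geo}(iii) shows that the nearest points in the algorithm are unique.

\emph{Step 2: the output is accurate.} In the last pass $z_0$ does not change. We have $\operatorname{dist}(z_0,K_0)\le1.1\,\delta$, by \eqref{inv} if $J>0$ and trivially if $J=0$. So some $v\in C$ satisfies $\|v-z_0\|\le2\delta$ and $f(y,v)\le\theta$. Lemma \ref{cut} gives $G(y)\le3\theta/\tau=\varepsilon$.

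\emph{Step 3: each level moves only a few times.} In a pass other than the last, call the largest $j$ for which $z_j$ is redefined the \emph{leading level}. Fix $j$, and consider a period which begins at the initialization or at a redefinition of $z_{j+1}$, and ends just before the next redefinition of $z_{j+1}$. Write $c$ for the value of $z_{j+1}$ in this period.

The point $z_j$ is assigned at the beginning of the period. At this and at every later assignment, it is within $\delta/10$ of the point $u$ of the current set $K_j$ nearest to $c$. At the initialization, $u=c=x_0$. Suppose that the next assignment belongs to the same period. Then $j$ is the leading level of that pass, so $z_j$ moves by more than $\delta$. The new nearest point $u'$ therefore satisfies $\|u'-u\|>0.8\,\delta$. Since $K_j$ only shrinks, $u'$ belongs to the set on which $u$ minimized $\|\cdot-c\|^2$. By \eqref{inv} and Lemma \ref{geo}(iii),
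\[
4.41\,\delta^2\ge\|u'-c\|^2>\|u-c\|^2+0.32\,\delta^2.
\]
Hence $j$ is the leading level at most $13$ times in the period.

\emph{Step 4: counting.} Let $m\ge0$ be the least integer with $\theta_m\ge\Delta$. Then $x_0\in K_m$ at all times, so $J\le m$. Let $n_j\in\{0,\dots,13\}$ be the number of times that $j$ has been the leading level in its current period. A pass with leading level $j$ increases $n_j$ by one, resets $n_0,\dots,n_{j-1}$ to zero, and leaves the other numbers unchanged. It therefore strictly increases the integer $\sum_{j<m}n_j14^j$, which lies in $[0,14^m-1]$. So there are at most $14^m$ passes, including the last one. Finally,
\[
m\le1+\tau^{-1}\ln\max\{1,\Delta/\theta\}
\]
and $\ln14<3$. This proves \eqref{passes}.
\end{proof}

We now turn to the local problem. For later use, the local algorithm is stated for any bifunction $F$ on $B(z)$ which satisfies (C2) and (C3) there.

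\begin{algorithm}[ht]
\caption{(Extragradient steps on a small ball)}\label{inner}
\textbf{Initialization:} Take $z\in C$, an anchor $c\in\R^N$ with $\|c-z\|\le r$, a number $e\in(0,r]$ and an integer $k\ge1$. Put $\zeta=Le^2/k$.

\textbf{Iterative Steps:} For $i=1,\dots,k$, compute points of $B(z)$ which solve the following problems up to an error $\zeta$ in the objective value:
\[
\left\{\begin{array}{l}
x_i\approx\arg\min_{v\in B(z)}\big\{24L\|v-c\|^2+\sum_{l<i}F(y_l,v)\big\},\\[3pt]
y_i\approx\arg\min_{v\in B(z)}\big\{F(x_i,v)+4L\|v-x_i\|^2\big\}.
\end{array}\right.
\]
\textbf{Output:} The Euclidean mean $\bar y=\frac1k\sum_iy_i$, and a point $y_*=y_i$ for which $\|x_i-y_i\|$ is smallest.
\end{algorithm}

Algorithm \ref{inner} makes $2k$ calls. Its subproblems are convex by Lemma \ref{geo}(ii). The mean $\bar y$ may lie outside $C$, but it is within $r$ of $z$ and can serve as a new anchor.

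\begin{lemma}\label{eg}
Suppose that $q\in B(z)$ and $\rho\ge0$ satisfy $\|c-q\|\le e$ and $F(y,q)\le-\rho\|y-q\|^2$ for all $y\in B(z)$. Then
\begin{equation}\label{sum}
\sum_{i=1}^k\big(L\|x_i-y_i\|^2+\rho\|y_i-q\|^2\big)\le26Le^2
\end{equation}
and
\begin{equation}\label{best}
F(y_*,v)\ge-12L\Big(\|v-y_*\|^2+\frac{25e^2}k\Big),\quad\forall v\in B(z).
\end{equation}
\end{lemma}

\begin{proof}
Put $s_i=\|x_i-y_i\|$ and let $v\in B(z)$. By (C2) and the choice of $y_i$,
\[
F(y_i,v)\ge4Ls_i^2-4L\|v-x_i\|^2-\zeta-L(s_i^2+\|v-y_i\|^2).
\]
Since $\|v-y_i\|^2\le2s_i^2+2\|v-x_i\|^2$, we obtain
\begin{equation}\label{one}
F(y_i,v)\ge Ls_i^2-6L\|v-x_i\|^2-\zeta.
\end{equation}
Let $\Psi_i$ be the objective defining $x_i$, with minimum $m_i$ attained at $x_i^*$. By Lemma \ref{geo}(iii), $\Psi_i(v)\ge m_i+12L\|v-x_i^*\|^2$. Taking $v=x_i$ gives $12L\|x_i-x_i^*\|^2\le\zeta$. Hence
\[
\Psi_i(v)\ge m_i+6L\|v-x_i\|^2-\zeta.
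\]
Adding \eqref{one} and minimizing over $v$, we get $m_{i+1}\ge m_i+Ls_i^2-2\zeta$. Also $m_1\ge0$ and
\[
m_{k+1}\le\Psi_{k+1}(q)\le24Le^2-\rho\sum_{i=1}^k\|y_i-q\|^2.
\]
This proves \eqref{sum}. For the index defining $y_*$ we have $s_i^2\le26e^2/k$, and \eqref{one} gives
\[
F(y_*,v)\ge-12L\|v-y_*\|^2-11Ls_i^2-\zeta.
\]
Since $11\cdot26+1\le300$, inequality \eqref{best} follows.
\end{proof}

\begin{lemma}\label{loc}
Let $y\in B(z)$, $A>0$ and $0<s\le r$. If $f(y,v)\ge-A(\|v-y\|^2+s^2)$ for all $v\in B(z)$, then $G_z(y)\le7Asr$.
\end{lemma}

\begin{proof}
Let $w\in B(z)$, $t=s/r$ and $v=\sigma_{y,w}(t)$. By Lemma \ref{geo}(i), $\|v-y\|\le\frac{12}5s$. Convexity gives $tf(y,w)\ge f(y,v)\ge-7As^2$.
\end{proof}

\begin{theorem}\label{thm:pm}
Under (C1)--(C4), Algorithms \ref{outer} and \ref{inner} find $y\in C$ with $G(y)\le\varepsilon$ using
\[
O\Big(\Big(1+\frac{LD^2}\varepsilon\Big)^2\max\Big\{1,\frac{3\Delta}{\tau\varepsilon}\Big\}^{3/\tau}\Big)
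\]
calls. As $\varepsilon\to0$, every cluster point of the outputs solves \eqref{EP}.
\end{theorem}

\begin{proof}
Let $z\in C$. By Lemma \ref{exist} and (C1), some $q\in B(z)$ satisfies $f(y,q)\le0$ for all $y\in B(z)$. Run Algorithm \ref{inner} with $F=f$, $c=z$, $e=r$ and $k\ge25$. Lemma \ref{eg} with $\rho=0$ and Lemma \ref{loc} with $s=5r/\sqrt k$ give $G_z(y_*)\le420Lr^2/\sqrt k$. By \eqref{par},
\begin{equation}\label{ratio}
\frac{Lr^2}\theta=\frac65\cdot\frac{LD^2}\varepsilon.
\end{equation}
So each pass of Algorithm \ref{outer} needs $O((1+LD^2/\varepsilon)^2)$ calls, and Theorem \ref{thm:chain} gives the bound. The last assertion follows from (C4).
\end{proof}

\section{The optimal rate and the $R$-linear rate of the convergence}

Monotonicity improves both parts of the method. We begin with the local part.

\begin{proposition}\label{locmon}
Let $f$ be monotone, $z\in C$ and $\theta>0$. Then a point $y\in B(z)$ with $G_z(y)\le\theta$ can be found by runs of Algorithm \ref{inner} which make $O(1+Lr^2/\theta)$ calls in total.
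\end{proposition}

\begin{proof}
Let $n\ge0$ be the least integer with $224\cdot2^{-n}Lr^2\le\theta$. Put
\[
a_j=2^{j-n}L,\qquad e_j=4^{-j}r,\qquad k_j=832\cdot2^{n-j},\qquad c_0=z,\qquad F_{-1}=f.
\]
For $j=0,\dots,n$, define
\[
F_j(x,y)=F_{j-1}(x,y)+a_j\big(\|y-c_j\|^2-\|x-c_j\|^2\big),
\]
run Algorithm \ref{inner} with $F_j,c_j,e_j,k_j$, and let $c_{j+1}$ be the resulting mean. The number of calls is $O(2^n)$, as required. We show that the point $y=y_*$ of the last run has $G_z(y)\le\theta$.

On $B(z)$, each $F_j$ is monotone and satisfies (C1)--(C4) with the same $L$. Let $q_j\in B(z)$ be an equilibrium point of $F_j$, given by Lemma \ref{exist}. It minimizes $F_j(q_j,\cdot)$. Thus monotonicity and Lemma \ref{geo}(iii) give
\begin{equation}\label{strong}
F_j(v,q_j)\le-F_j(q_j,v)\le-\tfrac{a_j}2\|v-q_j\|^2,\quad\forall v\in B(z).
\end{equation}
We prove by induction that $\|c_j-q_j\|\le e_j$. This is clear for $j=0$. If it holds for $j$, then \eqref{sum} with $\rho=a_j/2$ yields
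\[
\|c_{j+1}-q_j\|^2\le\frac{52Le_j^2}{a_jk_j}=e_{j+1}^2.
\]
For $j<n$, we have $F_{j+1}(q_{j+1},q_j)\ge0\ge F_j(q_{j+1},q_j)$. By the definition of $F_{j+1}$, this gives $\|q_{j+1}-c_{j+1}\|\le\|q_j-c_{j+1}\|\le e_{j+1}$ and completes the induction.

It follows that $\|c_{j+1}-c_j\|\le\frac54e_j$. Since $a_n=L$, relations \eqref{sum} and \eqref{strong} give $\|y-q_n\|\le\sqrt{52}\,e_n$. Hence $\|y-c_n\|\le9e_n$, and by downward induction $\|y-c_j\|\le9e_j$ for all $j\le n$.

Now let $v\in B(z)$, $h=\|v-y\|$ and $s=2^{-n}r\ge e_n$. We have $\sum_ja_j\le2L$ and $\sum_ja_je_j\le2Ls$. By \eqref{best},
\[
\begin{aligned}
f(y,v)&=F_n(y,v)-\sum_{j=0}^na_j\big(\|v-c_j\|^2-\|y-c_j\|^2\big)\\
&\ge-12L(h^2+s^2)-\sum_{j=0}^na_j(h^2+18e_jh)\\
&\ge-12L(h^2+s^2)-2Lh^2-36Lsh\ \ge\ -32L(h^2+s^2).
\end{aligned}
\]
Lemma \ref{loc} gives $G_z(y)\le224Lsr\le\theta$.
\end{proof}

For the global part, monotonicity bounds $\Delta$ by the gap of the starting point. The gap can therefore be halved with a chain whose length does not depend on the accuracy. Put
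\[
\Lambda(b)=14\,(6/\tau)^{3/\tau}=\exp\big(O((1+b)^2\log(2+b))\big).
\]

\begin{theorem}\label{thm:mon}
Let $f$ be monotone and satisfy (C1)--(C4). Restarts of Algorithm \ref{outer}, with the local solver of Proposition \ref{locmon}, find $y\in C$ with $G(y)\le\varepsilon$ using
\[
O\Big(\Lambda(b)\Big[\frac{LD^2}\varepsilon+\log\Big(2+\frac{G(x_0)}\varepsilon\Big)\Big]\Big)
\]
calls.
\end{theorem}

\begin{proof}
One call determines $G(x_0)$. Let $n\ge0$ be the least integer with $G(x_0)\le2^n\varepsilon$, and put $\varepsilon_l=2^{n-l}\varepsilon$ and $w_0=x_0$. For $l=1,\dots,n$, let $w_l$ be the output of Algorithm \ref{outer} with starting point $w_{l-1}$ and accuracy $\varepsilon_l$. Then $G(w_l)\le\varepsilon_l$ for all $l$. By monotonicity,
\[
\max_{y\in C}f(y,w_{l-1})\le\max_{y\in C}(-f(w_{l-1},y))=G(w_{l-1})\le2\varepsilon_l.
\]
By Theorem \ref{thm:chain}, the $l$-th run has at most $\Lambda(b)$ passes. By Proposition \ref{locmon} and \eqref{ratio}, each of them makes $O(1+LD^2/\varepsilon_l)$ calls. Finally, $\sum_{l=1}^n(1+LD^2/\varepsilon_l)\le n+2LD^2/\varepsilon$.
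\end{proof}

\begin{remark}
The order $1/\varepsilon$ is optimal among deterministic methods with dimension-free bounds. Take the Euclidean metric, for which $b=0$, and let $f(x,y)=\langle A(x),y-x\rangle$, where $A$ is the $2L$-Lipschitz operator of a convex-concave saddle problem on a product of balls. A call reveals only $A(x)$, and $G$ dominates the duality gap. Ouyang and Xu \cite{OX} proved that, in sufficiently high dimension, every deterministic first-order method needs $\Omega(LD^2/\varepsilon)$ evaluations to reach duality gap $\varepsilon$ on such problems.
\end{remark}

We next recover the $R$-linear convergence of \cite{FTL} without the metric.

\begin{theorem}\label{thm:lin}
Let $f$ satisfy (C1)--(C4) and be strongly pseudomonotone with modulus $\rho$, so that the solution $p$ is unique. Let $z$ be the output in Theorem \ref{thm:pm} for $\varepsilon=\rho r^2$. Put $c_0=z$ and $k=\lceil104L/\rho\rceil$. For $l\ge0$, run Algorithm \ref{inner} on $B(z)$ with $F=f$, anchor $c_l$ and $e=2^{-l}r$. Let $c_{l+1}$ be its mean, and let $w_l\in C$ be an iterate $y_i$ nearest to $c_{l+1}$. Then
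\[
\|w_l-p\|\le2^{-l}r,\quad\forall l\ge0.
\]
Each run makes $2k$ calls, a number which does not depend on the metric.
\end{theorem}

\begin{proof}
We have $f(y,p)\le-\rho\|y-p\|^2$ for all $y\in C$. In particular, $\rho\|z-p\|^2\le G(z)\le\rho r^2$, so $p\in B(z)$ and $\|c_0-p\|\le r$. Suppose that $\|c_l-p\|\le e=2^{-l}r$. By \eqref{sum} with $q=p$,
\[
\|c_{l+1}-p\|^2+\frac1k\sum_{i=1}^k\|y_i-c_{l+1}\|^2=\frac1k\sum_{i=1}^k\|y_i-p\|^2\le\frac{26Le^2}{\rho k}\le\frac{e^2}4.
\]
Thus $\|c_{l+1}-p\|\le e/2$ and $\|w_l-c_{l+1}\|\le e/2$. The result follows by induction.
\end{proof}

\begin{remark}
In Theorems \ref{thm:pm} and \ref{thm:mon}, the numbers $b$ and $L$ need not be known either, because one call determines the gap of a candidate. Run the method in parallel for the guesses $(2^i,2^l\varepsilon/D^2)$ of $(b,L)$, where $i,l\ge0$. Give each guess a share of the calls proportional to $(i+1)^{-2}(l+1)^{-2}$, and accept the first output with gap at most $\varepsilon$. Considering the smallest valid guess shows that the bounds persist, with $\max\{1,2b\}$ in place of $b$ and an extra factor $O(\log^2(2+b)\log^2(2+LD^2/\varepsilon))$.
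\end{remark}

\section{First-order implementation and an example}

Counting calls ignores the work spent on the subproblems. We now show that, for smooth sections, this work also needs no metric and has a dimension-free bound. We assume the following, enlarging $L$ if necessary.
\begin{itemize}
\item[(C5)] The set $C$ is also convex in the Euclidean sense. Each section is differentiable, and its Euclidean gradient $\nabla_2f(x,\cdot)$ is $L$-Lipschitz and bounded by $LD$ on $C$.
\end{itemize}
In particular, $|f|\le LD^2$. We use $LD^2$ in place of $G(x_0)$ to start the restarts of Theorem \ref{thm:mon}.

\begin{theorem}\label{thm:fo}
Assume (C1)--(C5) and put $Q=2+LD^2/\varepsilon$. A point with gap at most $\varepsilon$ can be found using only evaluations of $f$ and $\nabla_2f$ at pairs of points and Euclidean projections onto sets $B(z)$. The number of these operations is bounded by a polynomial in $Q$ which depends only on $b$. If $f$ is monotone, it is at most $\Lambda'(b)\,Q^3\log Q$, where $\Lambda'(b)$ depends only on $b$.
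\end{theorem}

\begin{proof}
We first use an argument from hidden convex minimization, cf.\ \cite{FHH}. Let $\psi$ be convex on $B(z)$ with minimizer $v^*$. Suppose that $E(v):=\psi(v)-\psi(v^*)\ge\mu\|v-v^*\|^2$ and that $\nabla\psi$ is $\ell$-Lipschitz, where $\ell\ge\mu>0$. The Euclidean projection $v^+$ of $v-\nabla\psi(v)/\ell$ onto $B(z)$ satisfies
\[
\psi(v^+)\le\psi(w)+\ell\|w-v\|^2,\quad\forall w\in B(z).
\]
Taking $w=v^*$ gives $E(v^+)\le4\ell r^2$. Taking $w=\sigma_{v,v^*}(t)$ with $t=\mu/(3\ell)$ and using Lemma \ref{geo}(i) gives
\[
E(v^+)\le\Big(1-t+\frac{3\ell t^2}{2\mu}\Big)E(v)=\Big(1-\frac\mu{6\ell}\Big)E(v).
\]
So an error $\zeta$ is reached in $O((\ell/\mu)\log(2+\ell r^2/\zeta))$ steps.

In every run of Algorithm \ref{inner} above, we can take $\mu=2L$ by Lemma \ref{geo}(iii), and $\ell=O(kL)$. A gradient step needs at most $k$ evaluations. Hence a run costs $O(k^3\log(2kr/e))$ operations. A local solution thus costs $O(Q^6\log Q)$ operations in Theorem \ref{thm:pm} and $O(Q^3\log Q)$ in Proposition \ref{locmon}.

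It remains to compute $\tilde u_j$. Let $c=z_{j+1}$, and let $u$ be the point of $K_j$ nearest to $c$. By \eqref{inv}, $u\in B(c)$. Put $\kappa=10^{-4}$, $P=(r/(\kappa\tau\theta))^2$ and
\[
\psi(v)=\|v-c\|^2+P\sum_y\max\{0,f(y,v)-\theta_j\}^2,
\]
where the sum runs over the $\nu$ stored sections. We can take $\mu=1/2$ and $\ell=2+4\nu PL^2D^2$. Let $\tilde u$ minimize $\psi$ on $B(c)$ up to an error $\kappa\delta^2$. Then
\[
\psi(\tilde u)\le\|u-c\|^2+\kappa\delta^2\le r^2,
\]
so $f(y,\tilde u)\le\theta_j+\kappa\tau\theta$ for every stored section. By \eqref{minty}, the point $v=\sigma_{\tilde u,p}(\kappa\tau)$ lies in $K_j$, and $\|v-\tilde u\|\le\kappa\delta$. Lemma \ref{geo}(iii) gives
\[
\tfrac12\|v-u\|^2\le\|v-c\|^2-\|u-c\|^2\le\kappa\delta^2+2r\kappa\delta+\kappa^2\delta^2\le10\kappa\delta^2.
\]
Hence $\|\tilde u-u\|\le(\kappa+\sqrt{20\kappa})\delta\le\delta/10$, and we may take $\tilde u_j=\tilde u$.

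Up to a factor depending on $b$, this costs $\nu^2Q^2\log(\nu Q)$ operations. Both $\nu$ and the number of levels are at most the quantity \eqref{passes}. In general, that quantity is polynomial in $Q$, because $\Delta\le LD^2$. In each run of Theorem \ref{thm:mon}, it is at most $\Lambda(b)$. Summing over the passes and over the geometric sequence of accuracies finishes the proof.
\end{proof}

The following example shows that one cannot obtain these results by simply putting the Euclidean distance into \eqref{FTL}.

\begin{example}\label{ex}
Identify $\R^2$ with $\mathbb C$, and let $\Phi(x)=e^{-\mathrm i\|x\|^2}x$. The distance $d(x,y)=\|\Phi(x)-\Phi(y)\|$ makes the plane a Hadamard manifold, in which the closed unit disc $C$ is convex. Put
\[
f(x,y)=\langle(1+\mathrm i)\Phi(x),\Phi(y)-\Phi(x)\rangle.
\]
The sections are affine along geodesics, and
\[
f(x,y)+f(y,x)=-d^2(x,y),\qquad f(x,z)-f(x,y)-f(y,z)\le\sqrt2\,d(x,y)\,d(y,z).
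\]
So all the theorems above apply, and the unique solution is $0$. A direct calculation gives $\nabla_2f(x,x)=(1-2\|x\|^2+\mathrm i)x$.

Now run \eqref{FTL} with the Euclidean distance and $\lambda_n\le\lambda_0$. Suppose that $\|x_n\|=1$, and let $(w,v)$ be either $(x_n,y_n)$ or $(y_n,x_{n+1})$. Comparing the objective values at $v$ and at $x_n$ shows that both $w$ and $v$ are within $O(\lambda_n)$ of $x_n$. If $v$ were an interior point of $C$, then $v=x_n-\lambda_n\nabla_2f(w,v)$, and so
\[
\langle v,x_n\rangle=1+\lambda_n+O(\lambda_n^2)>1
\]
for small $\lambda_0$. This is impossible. Hence, for all sufficiently small $\lambda_0$, an orbit which starts on the unit circle stays there, and its gap is always $1+\sqrt2$.
\end{example}

\section{Concluding remarks}

In this paper, we showed that a Hadamard metric which makes the sections of a bifunction convex has to exist, but does not have to be found. On a compact feasible set, monotone problems can be solved without it at the optimal order $1/\varepsilon$, pseudomonotone problems at a polynomial rate, and strongly pseudomonotone problems at an $R$-linear rate. All bounds are independent of the dimension.

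These are complexity results, and we make no claim of practical efficiency. The constants have not been optimized, $\Lambda(b)$ is very large, and the subproblems involve stored sections. We do not know whether the dependence on $b$ can be made polynomial, or whether the degree in Theorem \ref{thm:pm} can be made independent of $b$. Unbounded feasible sets also remain to be treated.

\end{document}
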